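# A Single-Reduction Proof for Privacy-Preserving Decision Tree Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully Homomorphic Encryption (FHE) lets a server train a model on data that it cannot read. Akavia, Leibovich, Resheff, Ron, Shahar and Vald gave such a protocol for decision trees, in which a lightweight client selects the split at each node. Their main theorem says that, with CPA-secure FHE that decrypts exactly except with negligible probability, the protocol is complete and private against a semi-honest server. It also says that, after the upload, the communication and the client's work do not depend on the dataset size. Their proof uses two reductions and a hybrid argument over the client's replies.

We prove the same theorem, in the same model, with one reduction that submits the dataset and all the replies together as one CPA challenge vector. The reduction never runs the server. We also give short proofs of their two theorems on prediction.

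**Keywords:** fully homomorphic encryption · decision trees · client-aided protocols · semi-honest security

## 1 Introduction

Homomorphic encryption handles additions and multiplications well, whereas decision trees call for comparisons, divisions and minimization. Akavia et al. [1] bridge this gap in two steps. They replace each comparison by a low degree polynomial, called a soft-step function. They then delegate the choice of each split to the client, who decrypts a few aggregates and returns the best split in encrypted form.

The second step is what makes privacy non-trivial. The client's replies are computed with the secret key, and CPA-security makes no promise about such messages in general. Indeed, CPA-security does not protect client-aided protocols from a malicious server [2,3]. The main theorem of [1] (Theorem 3 there) is that it does protect their training protocol from a semi-honest one.

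**Our Contribution.** We prove the three theorems of [1], keeping their numbering and using none of the lemmas of [1]. The model is theirs: a semi-honest server, and CPA-secure FHE that is exact up to a negligible failure probability (Section 2).

1. *Training (main result).* One coupling and one reduction give both completeness and privacy. We also verify all the complexity bounds (Theorem 3).
2. *Prediction on encrypted data.* This is the case in which the client makes no replies. The proof is essentially that of [1] and serves as a warm-up (Theorem 2).
3. *Accuracy of soft prediction.* A single induction replaces the analysis of root-to-leaf paths. For samples bounded away from the thresholds, it shows that approximation error $1/(3d)$ suffices at depth $d$, where the proof in [1] asks for at most $4^{-d}$ (Theorem 1).

**Our technique.** Call the list of all plaintexts that the client should encrypt its *script*. It consists of the dataset followed by the splits of the trained tree, so it can be computed before any key exists. Unless a decryption error occurs, the real client behaves exactly like one that reads from the script. Facing the latter, the server sees only its own coins, the public key, and an encryption of the script. Datasets of equal size have scripts of equal length, and so CPA-security applies directly.

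**Prior work on privacy of client-aided protocols.** The proof in [1] passes through a protocol with random replies. One reduction shows that this protocol hides the dataset. A second reduction, inside a hybrid argument over the $q$ internal nodes, shows that it is indistinguishable from the real protocol ([1], Lemma 2). Moving from one dataset to another thus takes $2q+1$ applications of CPA-security, and both reductions emulate the server. Our proof takes one application, and dispenses with the random replies, the hybrids over nodes and the emulation. Both proofs use CPA-security for vectors of messages, whose textbook derivation we include in Section 2.2.

That the replies can be computed from the cleartext input is not our observation. It is used inside the proof of Lemma 2 in [1]. It also underlies the semi-honest result of Akavia and Vald [3] and of Akavia, Gentry, Halevi and Vald [2] for *cleartext computable* protocols. To our knowledge their proof also passes through dummy replies, though our detailed comparison is with [1] only. Our point is that, once the replies are known in advance, they can be placed in the same challenge as the input. The coupling is a standard "identical until bad" argument [4,7].

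## 2 Preliminaries

We recall the model of [1] and spell out the conventions on which its theorems rest.

### 2.1 Terminology and notations

We write $[n]=\{1,\dots,n\}$, and $e_i$ for the $i$-th standard basis vector (the 1-hot encoding of $i$). The security parameter is $\lambda$, and PPT abbreviates probabilistic polynomial time. The numbers of examples, features, labels and tree nodes are $n,k,L,m$, the tree depth is $d$, and $S\subseteq[-1,1]$ is the set of candidate thresholds. In the protocols all these sizes are polynomial in $\lambda$, and the soft-step function $\phi$ is a fixed polynomial.

As in the analysis of [1], the numbers in the protocols are treated as elements of the message space, encoded with a fixed length. The cleartext algorithms use the same arithmetic as the homomorphic evaluation, at cost $\mathrm{poly}(\lambda)$ per operation.

### 2.2 CPA-Secure Public Key Encryption

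Let $(\mathsf{Gen},\mathsf{Enc},\mathsf{Dec})$ be a public key encryption scheme. For a vector $s$, we denote by $\mathsf{Enc}_{pk}(s)$ its entrywise encryption with independent coins.

**Definition 1 (CPA-security).** An adversary $\mathcal A$ receives $pk$, where $(pk,sk)\leftarrow\mathsf{Gen}(1^\lambda)$. It submits vectors $s_0,s_1$ of equal length, receives $\mathsf{Enc}_{pk}(s_b)$, and outputs a bit. The scheme is *CPA-secure* if
$$\mathsf{Adv}(\mathcal A)=\big|\Pr[\mathcal A=1\mid b=1]-\Pr[\mathcal A=1\mid b=0]\big|$$
is negligible for every PPT $\mathcal A$.

It is well known that security for single messages implies this form [6]. To see it, pad the vectors to a fixed polynomial length $N$. Let $p_j$ be the probability that $\mathcal A$ outputs 1 when the first $j$ encrypted entries come from $s_1$ and the rest from $s_0$. A single-message adversary picks a uniform $j\in[N]$ and submits $(s_0[j],s_1[j])$. It encrypts the earlier entries of $s_1$ and the later entries of $s_0$ itself, and answers as $\mathcal A$ does. Its advantage is $|\sum_j(p_j-p_{j-1})|/N=\mathsf{Adv}(\mathcal A)/N$.

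### 2.3 Fully Homomorphic Encryption

An FHE scheme $\mathcal E$ also has an algorithm $\mathsf{Eval}$ that adds and multiplies encrypted values. Ciphertexts have size $\mathrm{poly}(\lambda)$. Each encryption, decryption, addition and multiplication takes time $\mathrm{poly}(\lambda)$.

A *fixed computation* consists of a list of plaintexts and a sequence of additions and multiplications applied to them, to public constants and to earlier results. It is chosen independently of the keys. We use correctness for sequences of evaluations, as required in [1, Section 2.5].

**Definition 2 (Correctness).** For every polynomial size bound there is a negligible $\nu=\nu(\lambda)$ with the following property. Generate keys, encrypt the plaintexts of a fixed computation within that bound, and perform its operations using $\mathsf{Eval}$. Then, with probability at least $1-\nu$, all the ciphertexts decrypt to the values that the computation has on cleartext.

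If correctness is stated per ciphertext, a union bound gives this form. Throughout, "FHE scheme" includes this requirement.

### 2.4 Privacy-Preserving Two-Party Protocols

The client holds an input, while the server has neither input nor output and follows the protocol. The server's *view* consists of its random tape $r$ and the messages it receives. We let each call to a randomized algorithm use its own segment of the caller's tape.

**Definition 3 (Privacy-preserving protocol).** A protocol between a PPT client and a PPT server is *privacy-preserving* for a function $F$ if it satisfies the following.

- **Completeness:** On every input $Z$, the client outputs $F(Z)$ except with negligible probability.
- **Privacy:** Let a PPT distinguisher $\mathcal D$ choose inputs $Z_0,Z_1$ of equal size and receive the server's view on $Z_b$. For every such $\mathcal D$, the following is negligible:
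$$\mathsf{Adv}(\mathcal D)=\big|\Pr[\mathcal D=1\mid b=1]-\Pr[\mathcal D=1\mid b=0]\big|.$$

## 3 Decision Trees with Approximated Step Function

This section describes the two cleartext algorithms of [1]. Let $I_0(z)=1$ for $z\ge0$ and $I_0(z)=0$ for $z<0$. The function $\phi$ stands in for $I_0$.

### 3.1 Prediction with a Soft-Step Function

Each internal node $v$ of a tree $\mathsf T$ carries a *split* $(i_v,\theta_v)\in[k]\times[-1,1]$, and each leaf carries a label in $[L]$. Given $x\in[-1,1]^k$, the standard algorithm walks down from the root, turning right at $v$ exactly when $x[i_v]\ge\theta_v$. It returns the label of the leaf that it reaches.

**Algorithm 1 (Prediction).** At a leaf $v$ with label $\ell$, set $P_v=e_\ell$. At an internal node, set
$$P_v=\phi(x[i_v]-\theta_v)\,P_{v.right}+\phi(\theta_v-x[i_v])\,P_{v.left}.\tag{1}$$
Output the index of the largest entry of $P_{root}$, breaking ties by a fixed rule.

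**Theorem 1 (Correctness).** *Let $\delta>0$ and $d\ge1$, and suppose that $|\phi-I_0|\le 1/(3d)$ on $J=[-2,2]\setminus(-\delta,\delta)$. Then Algorithm 1 agrees with the standard algorithm on every tree of depth at most $d$ and every $x\in[-1,1]^k$ with $\min_v|x[i_v]-\theta_v|>\delta$.*

*In particular, given a sequence $\phi_t$ that converges to $I_0$ uniformly on $J$, this conclusion holds for $\phi=\phi_t$ whenever $t\ge t_0(d)$.*

*Proof.* Put $\epsilon=1/(3d)$. Let $H_v$ be the 1-hot encoding of the label that the standard algorithm returns when started at $v$. We show by induction on $h$ that every node of height at most $h$ satisfies
$$\|P_v-H_v\|_1\le(1+2\epsilon)^h-1.$$
At a leaf, $P_v=H_v$. At an internal node, let $u$ be the child taken by the standard algorithm and $u'$ the other child. Then $H_v=H_u$ and $P_v=aP_u+bP_{u'}$, where $|a-1|\le\epsilon$ and $|b|\le\epsilon$. Set $B=(1+2\epsilon)^{h-1}$. The induction hypothesis gives $\|P_u\|_1,\|P_{u'}\|_1\le B$, and so
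$$\|P_v-H_v\|_1=\|(P_u-H_u)+(a-1)P_u+bP_{u'}\|_1\le B-1+2\epsilon B,$$
which completes the induction.

At the root the error is at most $\exp(2/3)-1<1$. Hence, for the standard label $\ell^*$ and any other label $\ell$,
$$P_{root}[\ell^*]-P_{root}[\ell]\ge1-\|P_{root}-H_{root}\|_1>0.\qquad\square$$

The argument allows $\phi$ to take negative values, as polynomial approximations of $I_0$ often do.

### 3.2 Training with a Soft-Step Function

A dataset is a list $Z=(x_j,y_j)_{j\in[n]}$, where $x_j\in[-1,1]^k$ and $y_j\in\{e_1,\dots,e_L\}$.

**Algorithm 2 (Training).** Set $w_{root,j}=1$ for all $j\in[n]$, and process the complete binary tree of depth $d$ level by level. At an internal node $v$, compute for all $i\in[k]$ and $\theta\in S$ the *aggregates*
$$\mathsf{right}_v[i,\theta]=\sum_j w_{v,j}\,\phi(x_j[i]-\theta)\,y_j,\qquad \mathsf{left}_v[i,\theta]=\sum_j w_{v,j}\,\phi(\theta-x_j[i])\,y_j.\tag{2}$$
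Select $(i_v,\theta_v)=\mathsf{Gini}(\mathsf{right}_v,\mathsf{left}_v)$, and give the children the weights
$$w_{v.right,j}=w_{v,j}\,\phi(\langle x_j,e_{i_v}\rangle-\theta_v),\qquad w_{v.left,j}=w_{v,j}\,\phi(\theta_v-\langle x_j,e_{i_v}\rangle).\tag{3}$$
At a leaf $v$, compute
$$\mathsf{score}_v=\sum_j w_{v,j}\,y_j.\tag{4}$$
Output the tree with these splits, labeling each leaf by the index of its largest score.

Here $\mathsf{Gini}$ returns the pair $(i,\theta)$ minimizing $g(\mathsf{right}_v[i,\theta])+g(\mathsf{left}_v[i,\theta])$, where $g(a)=\sum_\ell a_\ell-\sum_\ell a_\ell^2/\sum_\ell a_\ell$. Ties and zero denominators are resolved by any fixed rule, so that the algorithm defines a function. We use only that $\mathsf{Gini}$ is deterministic and takes $O(k|S|L)$ operations.

## 4 Prediction and Training on Encrypted Data

We now analyze the two protocols of [1], instantiated with an FHE scheme $\mathcal E$.

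### 4.1 Prediction on Encrypted Data

**Protocol $\mathsf{PP}$.** The tree and $\phi$ are shared, and the client holds $x$. The client generates keys and sends $pk$ and $\mathsf{Enc}_{pk}(x)$. The server evaluates (1) homomorphically and returns the encrypted $P_{root}$. The client decrypts it and outputs the index of its largest entry.

**Theorem 2 (Privacy-preserving prediction).** *If $\mathcal E$ is a CPA-secure FHE scheme (Section 2.3), then $\mathsf{PP}$ is privacy-preserving for Algorithm 1 against a semi-honest server. The server computes without interaction, in time $O(mL)\cdot\mathrm{poly}(\lambda)$. The client's time is $O(k+L)\cdot\mathrm{poly}(\lambda)$, proportional to encrypting the input and decrypting the output.*

*Proof.* The server performs $O(L)$ operations per node. The client performs one key generation, $k$ encryptions, $L$ decryptions and a maximum over $L$ values. Completeness is Definition 2 applied to (1).

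The server's view is $(r,pk,\mathsf{Enc}_{pk}(x))$, with $r$ independent of the rest. A CPA adversary can therefore submit the two inputs chosen by $\mathcal D$, sample $r$, and run $\mathcal D$ on $r$, $pk$ and the challenge. Its advantage equals $\mathsf{Adv}(\mathcal D)$. □

### 4.2 Training on Encrypted Data

**Protocol $\mathsf{TP}$.** The parameters $\phi,k,L,S,d$ are shared, and the client holds $Z$.

1. **Input outsourcing phase.** The client generates keys and sends $pk$ and $\mathsf{Enc}_{pk}(Z)$.
2. **Computation phase.** The server encrypts the root weights. For each level $0,\dots,d-1$, the following is done for all nodes $v$ of that level in parallel.
   - (a) The server evaluates (2) homomorphically and sends the encrypted aggregates.
   - (b) The client decrypts them and applies $\mathsf{Gini}$ to obtain a split $(i,\theta)$, taking an arbitrary split if decryption fails. It replies with $\mathsf{Enc}_{pk}(e_i,\theta)$.
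   - (c) The server evaluates (3) homomorphically, using this reply.

   Finally, the server evaluates (4) homomorphically at each leaf.
3. **Output phase.** The server sends the encrypted splits and scores. The client decrypts them, labels each leaf by its largest score, and outputs the tree.

In [1] the labeling of leaves is an optional local step. Everything below holds unchanged if both the algorithm and the protocol output the scores instead.

**Theorem 3 (Privacy-preserving training).** *If $\mathcal E$ is a CPA-secure FHE scheme (Section 2.3), then $\mathsf{TP}$ is privacy-preserving for Algorithm 2 against a semi-honest server. Its computation phase has $d$ rounds. In that phase the client's time and the communication are $O(mk|S|L)\cdot\mathrm{poly}(\lambda)$, and the server's time is $O(nmk|S|L)\cdot\mathrm{poly}(\lambda)$.*

*Proof.* We treat complexity, completeness and privacy in turn.

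*Complexity.* There is one round for each of the $d$ levels. The server performs $O(nk|S|L)$ operations for (2), $O(nk)$ for (3), and $O(nL)$ for (4). At an internal node the client receives and decrypts $2k|S|L$ ciphertexts, runs $\mathsf{Gini}$, and encrypts and sends $k+1$ values. Summing over the $m$ nodes gives the stated bounds. The other two phases also take polynomial time, so both parties are PPT.

*Completeness.* Let $(i_v,\theta_v)$ be the splits that Algorithm 2 selects on $Z$. Define the *script* of $Z$ as the vector
$$s(Z)=\big(Z,\ (e_{i_v},\theta_v)_{v\text{ internal}}\big),$$
with the nodes listed level by level. It is computable from $Z$ in polynomial time, and it has $n(k+L)+(2^d-1)(k+1)$ entries.

Let $\mathsf{TP}^*$ be the same as $\mathsf{TP}$, except that in Step 2(b) the client discards the split it has obtained and uses the scripted split $(i_v,\theta_v)$. Lemma 1 below shows that, on the same random tapes and except with negligible probability $\nu$, the two protocols exchange the same messages and output the tree of Algorithm 2. In particular, $\mathsf{TP}$ is complete.

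*Privacy.* The client's messages in $\mathsf{TP}^*$ do not depend on anything the server sends. The server's view in $\mathsf{TP}^*$ is therefore exactly
$$\big(r,\ pk,\ \mathsf{Enc}_{pk}(s(Z))\big),\tag{5}$$
where $r$ is independent of the rest, and the ciphertexts are divided into messages at positions fixed by $n$ and the shared parameters.

Given a distinguisher $\mathcal D$, define a PPT adversary $\mathcal A$ as follows. It obtains $Z_0,Z_1$ from $\mathcal D$ and submits $s(Z_0),s(Z_1)$, which have equal length. On receiving the challenge $c$, it samples $r$ and outputs $\mathcal D(r,pk,c)$.

By (5), $\mathcal A$ hands $\mathcal D$ the view of $\mathsf{TP}^*$ on $Z_b$. By Lemma 1, for each $b$, replacing this view with that of $\mathsf{TP}$ changes the probability of output 1 by at most $\nu$. Therefore
$$\mathsf{Adv}(\mathcal D)\le\mathsf{Adv}(\mathcal A)+2\nu,$$
which is negligible. □

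It remains to check that the real client follows the script.

**Lemma 1.** *Fix a dataset $Z$, and run $\mathsf{TP}$ and $\mathsf{TP}^*$ on $Z$ with the same random tapes. With probability at least $1-\nu$, for $\nu$ as in Definition 2, they exchange the same messages and both output the tree of Algorithm 2.*

*Proof.* In $\mathsf{TP}^*$ the plaintexts being encrypted are $s(Z)$ and the root weights. The server's sequence of operations depends only on $n$ and the shared parameters. Thus $\mathsf{TP}^*$ evaluates a fixed computation of polynomial size. On cleartext, this computation is (2)–(4) with the splits of Algorithm 2, so its values are those of Algorithm 2. By Definition 2, with probability at least $1-\nu$ all the ciphertexts in $\mathsf{TP}^*$ decrypt to these values. Fix tapes for which this happens.

At each internal node $v$, the client of $\mathsf{TP}^*$ then applies $\mathsf{Gini}$ to the aggregates of Algorithm 2, and so obtains $(i_v,\theta_v)$. Replacing this split by the scripted one changes nothing. That replacement is the only difference between the two protocols, so their executions on these tapes coincide. The last message decrypts to the splits and scores of Algorithm 2, which gives the claimed output. □

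## 5 Conclusions

Up to negligible statistical distance, a semi-honest server in the training protocol of [1] sees only its own coins, the public key, and one encrypted vector that is determined before key generation. Training is therefore private for the same reason that non-interactive prediction is.

Lemma 1 shows where the two restrictions of the model enter. A malicious server can request a different computation and so drive the client off its script; that setting is studied in [2,3]. Under an approximate scheme such as CKKS [5], which the experiments of [1] use, noise may change a selected split. Such schemes fall outside the exact correctness that is assumed both in the theorems of [1] and here.
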